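# Tracking Low-Rank Changes in Streaming Data via Adaptive Sketching

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream of $d\times d$ matrices with an arbitrary background undergoes changes of rank at most $r$. It is observed through one unit-norm sketch per step, with noise variance $\sigma^2/2$. Chi and Wu proposed cycling through $m$ sketching vectors, which takes $m$ steps to estimate a change and needs changes to be $2m$ steps apart. We determine how much shorter the window can be when the sketching vectors are chosen adaptively from an $m$-dimensional space. Let $p=d^2$ and $h=r(2d-r)$. With $N$ steps before the first change and a window of $D$ steps, the optimal squared error is of order**

$$R=\frac{\sigma^2ph}{2}\left(\frac1N+\frac{h}{mD}\right),$$

**provided that $h\lesssim m\le N$, $D\gtrsim h$, and $m$ is below $p$ by a factor polylogarithmic in $p$ and the stream length. A polynomial-time procedure attains this order for each change above the error level, even when changes keep arriving $D$ steps apart at unknown times. For a single change whose $r$ singular values are well above the noise, the constant in $R$ is exact as $m/h$ and $D/h$ grow. Non-adaptive schemes obey the same lower bound with $m$ replaced by $h$.**

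***Index Terms*—streaming data, change-point estimation, adaptive sketching, low-rank matrices, minimax lower bounds**

## I. Introduction

A sensor that monitors a large system can often record only one linear measurement, or sketch, at a time. The state of the system may have no useful structure, while its changes are sparse or of low rank. Chi and Wu [1] observed that such changes can be estimated without learning the state. They apply $m$ Gaussian sketching vectors cyclically, and cancel the background by subtracting sketches taken $m$ steps apart. They analyze sparse changes and state an extension to general atomic norms [2], including the nuclear norm.

In that scheme, $m$ is at once the number of sketching vectors, the length of the history before a change, and the length of the window after it. All three grow as the signal-to-noise ratio falls, and so does the required spacing between changes. The trade-off between sketching complexity, time resolution and noise is left open in [1].

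We separate these three resources for low-rank changes, and allow each sketching vector to be an adaptively chosen combination of $m$ fixed ones. Let $h$ be the number of degrees of freedom of a change, and let $\mathsf{snr}\le1$ be the signal-to-noise ratio of one random sketch. Under the conditions in the abstract, the shortest window for estimating a change to small constant relative error is

$$D\asymp h+\frac{h^2}{m\cdot\mathsf{snr}},$$

given a history $N\gtrsim h/\mathsf{snr}$, which is also necessary. Every non-adaptive scheme needs $D\gtrsim h/\mathsf{snr}$. Hence, with the $m\asymp h/\mathsf{snr}$ vectors that the cyclic scheme already needs, the window shrinks to $O(h)$ and no longer depends on the noise.

The same spacing suffices between successive changes, although it can be far too short to measure the background again. The main technical step is to show that the errors left by earlier changes do not accumulate.

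Section II sets up the model. Section III gives the procedure, the matching lower bounds and the sharp constant, and discusses related work. Section IV contains examples, and Section V concludes.

## II. Problem Formulation and Backgrounds

### A. Data stream model

The stream consists of deterministic matrices $\beta_1,\dots,\beta_n\in\mathbb R^{d\times d}$, also viewed as vectors in $\mathbb R^p$ with $p=d^2$. The background $\beta_1$ is arbitrary. There are unknown change-points

$$N\le t_1<\dots<t_K\le n-D,\qquad t_{j+1}-t_j\ge D.$$

The change $\Delta_j=\beta_{t_j+1}-\beta_{t_j}$ has rank at most $r$, and the stream is constant between changes. We assume nothing about incoherence or condition numbers. The parameters $r,N,D,n$ are known.

### B. Sketching framework

As in [1], we observe

$$y_t=\langle x_t,\beta_t\rangle+\epsilon_t,\qquad \|x_t\|_F\le1,\tag{1}$$

where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2/2)$ and $\sigma$ is known. A scheme may choose $x_t$ using its own randomness and the earlier sketches. It is *non-adaptive* if it uses only its own randomness. It has *sketching complexity* $m$ if its sketching vectors span at most $m$ dimensions.

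The scheme must report an estimate of $\Delta_j$ by time $t_j+D$. We write

$$h=r(2d-r),\qquad R=R(m,N,D)=\frac{\sigma^2ph}{2}\left(\frac1N+\frac h{mD}\right).\tag{2}$$

Our lower bounds concern this estimate, which is the output of the filtering step in [1]. Merely testing for a change is easier [3].

### C. Notation and standard tools

We write $\|\cdot\|$ for the spectral norm and $s_i(\cdot)$ for the $i$th largest singular value. A matrix is *orthonormal* if its columns are. The letters $c,C$ denote positive universal constants.

A $b\times k$ standard Gaussian matrix $G$ satisfies each of

$$\|G\|\le\sqrt b+\sqrt k+x,\qquad s_k(G)\ge\sqrt b-\sqrt k-x\quad(b\ge k)\tag{3}$$

with probability at least $1-e^{-x^2/2}$ [4].

Let $\Phi$ be a uniformly random $d\times b$ orthonormal matrix, and let $O$ be a fixed $d\times k$ orthonormal matrix. Then $\Phi^TO$ is distributed as $G_1(G^TG)^{-1/2}$, where $G$ is $d\times k$ standard Gaussian and $G_1$ consists of its first $b$ rows. By (3), if $0<\zeta\le1/2$ and $b\ge Ck/\zeta^2$, then

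$$\text{all singular values of }\sqrt{d/b}\,\Phi^TO\text{ lie in }[1-\zeta,1+\zeta]\tag{4}$$

with probability at least $1-4e^{-c\zeta^2b}$.

We use two matrix inequalities [5]. Weyl's inequality gives $s_{i+k}(A+L)\le s_i(A)$ when $\operatorname{rank}L\le k$. The pinching inequality says that for $S\succeq0$, an orthogonal projector $\Pi$, and $q\ge1$,

$$\operatorname{tr}S^q\ge\operatorname{tr}(\Pi S\Pi)^q+\operatorname{tr}(\Pi^\perp S\Pi^\perp)^q,\qquad \Pi^\perp=I-\Pi.\tag{5}$$

Finally, let $Z\sim\mathcal N(0,\Sigma)$. Anderson's inequality [6] gives $\mathbb P(\|Z+u\|_2\le x)\le\mathbb P(\|Z\|_2\le x)$ for every $u$. Also,

$$\mathbb P(\|Z\|_2^2\le x\operatorname{tr}\Sigma)\le\sqrt{ex}.\tag{6}$$

Indeed, Chernoff's bound is at most $e^{tx}(1+2t)^{-1/2}$, and we take $t=1/(2x)$.

## III. Change-Point Detection and Estimation

Fix a large universal integer $C_1$ and set

$$a=\lfloor m/(2d)\rfloor,\quad \ell=4(r+1),\quad w=\lfloor D/5\rfloor,\quad q=\lceil\log(np)\rceil,$$

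$$b=C_1aq^3,\quad J=C_1q^2,\quad \kappa_0=\lfloor N/(2ad)\rfloor,\quad \kappa=\lfloor w/(4d\ell)\rfloor,$$

$$v_0=\sigma^2/(2\kappa_0),\quad v=\sigma^2/(2\kappa),\quad \omega^2=48d(v_0+v).$$

Time after $N$ is divided into epochs $i=1,2,\dots$ of length $w$. The procedure maintains a $d\times a$ matrix $Y_i$ that tracks a projection of the current state $\beta$.

- **Initialization:** Draw a uniformly random $d\times a$ orthonormal matrix $\Psi$. During the first $N$ steps, sketch each entry of $\beta\Psi$ exactly $\kappa_0$ times. Let $Y_0=Y_{-1}$ be the matrix of averages.

- **Search:** In epoch $i$, draw a fresh uniformly random $d\times b$ orthonormal matrix $\Phi$ and an $a\times\ell$ standard Gaussian matrix $\Omega$. Carry out the computation of $(A^TA)^J\Omega$ for $A=\Phi^T(\beta\Psi-Y_{i-1})$, one matrix–vector product at a time.

  Each entry of a product is a query $\langle Q,A\rangle$ with a known $Q$. Orthonormalize the successive queries by Gram–Schmidt. Answer each new unit query $Q$ by averaging $\kappa$ sketches with $x_t=\Phi Q\Psi^T$ and subtracting $\langle Q,\Phi^TY_{i-1}\rangle$. Obtain the required entries by linearity. Let $V_i$ be an $a\times\ell$ orthonormal matrix whose range contains the columns of the result.

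- **Filtering:** Measure $\beta\Psi V_i$ column by column, using $\kappa$ sketches per entry. With $H_i$ the matrix of averages, set
$$Y_i=Y_{i-1}(I-V_iV_i^T)+H_iV_i^T.$$
  In separate time slots, run an independent copy of these three steps on the transposed stream, producing $\Psi'$ and $Y_i'$.

- **Thresholding:** If $\|Y_i-Y_{i-2}\|>2\omega$, raise an alarm, set $\hat t=N+(i-1)w$, and suppress alarms for the next two epochs.

- **Estimation:** After an alarm in epoch $i$, form $S=Y_{i+1}-Y_{i-2}$ and $S'=Y'_{i+1}-Y'_{i-2}$. Let $\hat U$ hold the top $r$ left singular vectors of $S$, and report
$$\hat\Delta=\hat U(\Psi'^T\hat U)^\dagger S'^T.$$

Each step has fixed time slots, and unused slots are idle. All sketching vectors lie in a fixed space of dimension at most $2ad\le m$. The procedure keeps $O(m)$ numbers between epochs and uses polynomially many arithmetic operations.

The idea is that a change moves the $da$ stored numbers only along $r$ row directions. These directions can be found cheaply from the small matrix $A$. The remaining sketches are then spent on $d\ell$ quantities, which raises the signal per sketch by a factor of order $m/h$. The search runs on the whole discrepancy $\beta\Psi-Y_{i-1}$, so it also removes the largest errors left from the past.

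### A. Performance Analysis

**Theorem 1 (Multiple change-points).** *Assume that, for a sufficiently large constant $C$,*

$$Ch\le m\le\min\left\{N,\ \frac{p}{C\log^5(np)}\right\},\qquad D\ge Ch.\tag{7}$$

*There is an event $\mathcal E$ of probability at least $1-1/p$ on which every alarm comes within $D$ steps after a change-point, with at most one alarm per change-point.*

*For each $j$ with $\|\Delta_j\|_F^2\ge CR$, the following holds on $\mathcal E$, outside an event of probability at most $8e^{-cm/d}$. By time $t_j+D$, the procedure reports $\hat t$ and $\hat\Delta$ with*

$$|\hat t-t_j|\le D/5,\qquad \|\hat\Delta-\Delta_j\|^2\le CR/r,\qquad \|\hat\Delta-\Delta_j\|_F^2\le2CR.$$

Condition (7) gives $\kappa_0,\kappa\ge1$, $a\ge2\ell$, $q\ge4$ and $2Jb\le d$. A search therefore takes at most $2J\ell b\kappa\le d\ell\kappa$ sketches, and both copies fit in an epoch. Substituting the parameters gives

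$$(d/a)\,\omega^2\lesssim R/r.\tag{8}$$

Call an epoch *dirty* if it contains some time $t_j+1$, and *clean* otherwise. Put $\nu=dv$ and $\eta=1/(20q)$. The first lemma says that no direction missed by the search is much stronger than the weakest direction found.

**Lemma 1.** *In a clean epoch $i$, let $M=\beta\Psi-Y_{i-1}$ and $V=V_i$. Conditionally on the past, with probability at least $1-6e^{-2q}$,*

$$\|M(I-VV^T)\|^2\le(1+\eta)\,s_\ell(MV)^2+\eta\nu.\tag{9}$$

*Proof.* Each unit query is determined by the earlier answers and is orthogonal to the earlier queries. By rotational invariance, the answers have the same joint law as exact answers for the single matrix

$$\tilde A=\Phi^TM+\sqrt v\,G',$$

where $G'$ is standard Gaussian. We may therefore assume that $V$ spans the range of $(\tilde A^T\tilde A)^J\Omega$.

Let $O$ be a $d\times a$ orthonormal matrix whose range contains that of $M$. Then

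$$\sqrt{d/b}\,\tilde A=\begin{bmatrix}\sqrt{d/b}\,\Phi^TO&\ G'/\sqrt b\end{bmatrix}\begin{bmatrix}O^TM\\ \sqrt\nu\,I\end{bmatrix}.$$

The first factor is distributed as $b^{-1/2}[G_1\ \ G']\operatorname{diag}((G^TG/d)^{-1/2},I)$. Set $\zeta=\eta/10$ and $\Gamma=(d/b)\tilde A^T\tilde A$. By (3) and the choice of $b$, with probability at least $1-4e^{-2q}$,

$$(1-\zeta)(M^TM+\nu I)\preceq\Gamma\preceq(1+\zeta)(M^TM+\nu I).\tag{10}$$

Work in an eigenbasis, so that $\Gamma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with the top $\ell$ eigenvalues in $\Lambda_1$. Let $\lambda$ be the smallest of these. Split $\Omega$ into the corresponding blocks $\Omega_1,\Omega_2$.

The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. Hence $\|\Omega_1^{-1}\|\le\sqrt\ell e^{3q}$ except with probability $\ell e^{-3q}\le e^{-2q}$. Markov's inequality gives $\|\Omega_2\|_F^2\le e^{3q}$ except with probability $e^{-2q}$. Outside these events, $\|\Omega_2\Omega_1^{-1}\|\le e^{5q}$.

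The range of $V$ is $\{(x,Fx)\}$ and its orthogonal complement is $\{(-F^Ty,y)\}$, where

$$F=\Lambda_2^J\,\Omega_2\Omega_1^{-1}\,\Lambda_1^{-J}.$$

A unit vector $z$ in the range has squared mass at most $(1-\zeta)^{2J}e^{10q}\le\zeta$ on eigenvalues below $(1-\zeta)\lambda$. Thus $z^T\Gamma z\ge(1-\zeta)^2\lambda$.

For a unit vector $z$ in the complement, eigenvalues above $(1+\zeta)\lambda$ contribute at most $\lambda(1+\zeta)^{1-2J}e^{10q}\le\zeta\lambda$ to $z^T\Gamma z$. Thus $z^T\Gamma z\le(1+2\zeta)\lambda$.

Combining these bounds with (10) gives

$$\|M(I-VV^T)\|^2+\nu\le\frac{(1+2\zeta)(1+\zeta)}{(1-\zeta)^3}\left(s_\ell(MV)^2+\nu\right).$$

The fraction is at most $1+\eta$. ∎

A loss of a factor $1+\eta$ per epoch would eventually destroy the tracker. The next lemma shows that a high Schatten norm of the error contracts whenever it is above the noise level, however large the new change is.

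**Lemma 2.** *Let $M=W+L$ be $d\times a$ with $\operatorname{rank}L\le r+1$, and let the $a\times\ell$ orthonormal matrix $V$ satisfy (9). Put $\bar M=M(I-VV^T)$, and let $P$ project onto its column space. Let $Z$ be $d\times2\ell$ with*

$$\|Z\|^2\le4\nu,\qquad\|PZ\|^2\le\eta\nu.\tag{11}$$

*Then there is a matrix $B\succeq\bar M\bar M^T+ZZ^T$ with*

$$\operatorname{tr}B^q\le\max\left\{3a(16\nu)^q,\ \frac{\operatorname{tr}(WW^T)^q}{1+(r+1)/(3a)}\right\}.\tag{12}$$

*Proof.* Take $B=B'+B''$, where

$$B'=\bar M\bar M^T+2PZZ^TP,\qquad B''=2P^\perp ZZ^TP^\perp.$$

The domination follows from $\|Z^Tx\|_2^2\le2\|Z^TPx\|_2^2+2\|Z^TP^\perp x\|_2^2$. The two summands have orthogonal ranges, and ranks at most $a$ and $2\ell\le a$.

Put $\rho=r+1$ and $\mu=\max\{s_\ell(MV)^2,16\nu\}$. By (9) and (11), $\|B'\|\le(1+2\eta)\mu$ and $\|B''\|\le\mu/2$. Since $(1+2\eta)^q\le1.11$,

$$\operatorname{tr}B^q\le3a\mu^q.\tag{13}$$

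This proves (12) when $\mu=16\nu$, so assume $\mu=s_\ell(MV)^2$.

By Weyl's inequality, at least $\ell-\rho=3\rho$ singular values of $WV$ are at least $\sqrt\mu$. Applying (5) to $W^TW$ gives

$$\sum_i s_i\big(W(I-VV^T)\big)^{2q}\le\operatorname{tr}(WW^T)^q-3\rho\mu^q.$$

Weyl's inequality also gives $s_{i+\rho}(\bar M)\le s_i(W(I-VV^T))$. The first $\rho$ squared singular values of $\bar M$ are at most $(1+2\eta)\mu$. Therefore

$$\operatorname{tr}(\bar M\bar M^T)^q\le\operatorname{tr}(WW^T)^q-1.89\rho\mu^q.$$

Adding $2PZZ^TP$ lowers no eigenvalue, and raises their sum by at most $4\ell\eta\nu\le\rho\eta\mu$. It thus raises the trace of the $q$th power by at most

$$q\|B'\|^{q-1}\rho\eta\mu\le0.06\rho\mu^q.$$

Finally, $\operatorname{tr}(B'')^q\le8\rho2^{-q}\mu^q\le0.5\rho\mu^q$. Altogether,

$$\operatorname{tr}B^q\le\operatorname{tr}(WW^T)^q-\rho\mu^q,$$

and (13) completes the proof. ∎

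*Proof of Theorem 1.* Let $M_i$ be $\beta\Psi-Y_i$ at the end of epoch $i$. Count the initialization as the clean epoch $0$. Let $Z_i$ be the noise in $H_i$. Its entries are i.i.d. $\mathcal N(0,v)$ and independent of everything before that filtering step. After the last epoch, append one more independent such matrix.

*Step 1: the effect of one epoch.* In a clean epoch,

$$M_i=\bar M_i-Z_iV_i^T,\qquad \bar M_i=M_{i-1}(I-V_iV_i^T).$$

The cross terms vanish, so $M_iM_i^T=\bar M_i\bar M_i^T+Z_iZ_i^T$.

In a dirty epoch with change $\Delta$, the search may return an arbitrary $V_i$. Let $\Theta$ record, for each entry of $H_i$, the fraction of its sketches taken after the change. Then

$$M_i=\bar M_i-Z_iV_i^T+L,\qquad L=\Delta\Psi-\big(\Theta\circ(\Delta\Psi V_i)\big)V_i^T,$$

where $\circ$ is the entrywise product. We measure column by column, so all but at most one of the columns of $\Theta$ are constant. The column space of $L$ thus lies in that of $\Delta$ enlarged by one vector. Hence $M_i=W+L$ with

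$$\operatorname{rank}L\le r+1,\qquad WW^T\preceq M_{i-1}M_{i-1}^T+Z_iZ_i^T.\tag{14}$$

*Step 2: errors do not accumulate.* Let $\mathcal E$ be the event that the following hold for both copies:

- $\|M_0\|^2\le4dv_0$ and $\|Z_1\|^2\le4\nu$;
- in every clean epoch $i\ge1$, (9) holds, and (11) holds for $Z=[Z_i\ \ Z_{i+1}]$ and $\bar M=\bar M_i$.

This $Z$ is independent of $\bar M_i$, whose rank is at most $a$. By (3) and (7), (11) fails with probability at most $2e^{-2q}$, as do the initial bounds. With Lemma 1,

$$\mathbb P(\mathcal E^c)\le16ne^{-2q}\le1/p.$$

Work on $\mathcal E$. To each clean epoch $i$ we attach a matrix

$$B_i\succeq M_iM_i^T+Z_{i+1}Z_{i+1}^T,$$

starting with equality at $i=0$. Dirty epochs are at least five apart. By (14), the next clean epoch therefore starts with $M=W+L$, where $\operatorname{rank}L\le r+1$ and $WW^T\preceq B_i$. If no dirty epoch intervenes, take $L=0$. Lemma 2 then supplies the matrix for that epoch.

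Since $\operatorname{tr}B_0^q\le3a(4dv_0+4\nu)^q$, induction with (12) gives

$$\operatorname{tr}B_i^q\le3a\big(16d(v_0+v)\big)^q.$$

As $(3a)^{1/q}\le3$, both copies satisfy

$$\|M_i\|\le\omega\quad\text{after every clean epoch.}\tag{15}$$

*Step 3: alarms.* By (15), an alarm in epoch $i$ requires one of the epochs $i-2,i-1,i$ to be dirty. Let $i_j$ be the epoch containing $t_j+1$. At most one alarm occurs in epochs $i_j,i_j+1,i_j+2$, and its suppression period ends before epoch $i_{j+1}$. This proves the first claim.

Fix $\Delta=\Delta_j$ with $\|\Delta\|_F^2\ge CR$. Except with probability $4e^{-ca}$, (4) holds with $\zeta=1/2$ for $\Psi$ on the row space of $\Delta$. Then (8) gives

$$\|\Delta\Psi\|\ge\tfrac12\sqrt{a/(dr)}\,\|\Delta\|_F>4\omega.$$

So $\|Y_{i_j+1}-Y_{i_j-1}\|>2\omega$, and the alarm occurs in epoch $i_j$ or $i_j+1$. Consequently $|\hat t-t_j|\le w$, and the report is made by time $t_j+3w$.

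*Step 4: estimation.* The two epochs defining $S$ are clean and enclose only this change. Thus

$$S=\Delta\Psi+E_1,\qquad S'=\Delta^T\Psi'+E_2,\qquad\|E_1\|,\|E_2\|\le2\omega.$$

Put $E=(I-\hat U\hat U^T)\Delta$. Then $\|E\Psi\|\le s_{r+1}(S)+\|E_1\|\le4\omega$. The rows of $E$ lie in the row space of $\Delta$, so $\|E\|\le8\omega\sqrt{d/a}$.

The matrix $\hat U$ depends only on the first copy, and is independent of $\Psi'$. Except with probability $4e^{-ca}$, (4) holds with $\zeta=1/2$ for $\Psi'$ on the span of the columns of $\hat U$ and $\Delta$. In that case

$$\hat\Delta-\Delta=-E+\hat U(\Psi'^T\hat U)^\dagger(\Psi'^TE+E_2^T)$$

has spectral norm at most $4\|E\|+4\omega\sqrt{d/a}\le36\omega\sqrt{d/a}$. Its rank is at most $2r$, and (8) finishes the proof. ∎

The tracker also forgets its initialization. By (12) and $v_0/v\le n$, after $Caq^2/r$ clean epochs the bound (15) improves to $\|M_i\|^2\le48dv$. This takes $O((m/h)D\log^2(np))$ steps, whatever changes occur meanwhile. From then on, the term $1/N$ can be dropped from the error bounds.

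### B. Lower Bounds

The lower bounds hold even for a single change at a known time. The proof restricts the span of only those sketching vectors used before the change.

**Theorem 2 (Lower bounds).** *Consider any scheme of sketching complexity $m$, a single change $\Delta$ at time $N$, and an estimate $\hat\Delta$ made at time $N+D$.*

*(a) There is a universal $c_0>0$ with the following property. Suppose that*

$$\mathbb P\big(\|\hat\Delta-\Delta\|_F\le c_0\|\Delta\|_F\big)\ge1/2$$

*for every background and every change of rank at most $r$ with $\|\Delta\|_F\ge\delta$. Then $\min\{m,D\}\ge h/4$ and $R\le C\delta^2$.*

*(b) For every $\varepsilon\in(0,1/4)$ and $\lambda_0>0$, there are a background and a rank-$r$ change with $s_r(\Delta)\ge\lambda_0$ such that*

$$\mathbb P\big(\|\hat\Delta-\Delta\|_F^2\ge(1-4\varepsilon)R\big)\ge\varepsilon^6/50.$$

*For non-adaptive schemes, both statements hold with $R(h,N,D)$ in place of $R$, and it suffices that $\mathbb E\|x_t\|_F^2\le1$.*

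*Proof. Step 1: a linear problem.* Rescale so that $\sigma^2/2=1$. Let $T$ be a random $k$-dimensional subspace of $\mathbb R^p$ whose projector $P_T$ has mean $(k/p)I$, and let $\Delta_0$ be a random matrix. Given these, draw independently

$$\beta_1\sim\mathcal N(0,\tau^2I),\qquad\theta\sim\mathcal N(0,\tau^2P_T),$$

and let the change be $\Delta_0+\theta$. Let $O$ be a $p\times k$ orthonormal basis of $T$, and put

$$F_-=\sum_{t\le N}x_tx_t^T,\qquad F_+=\sum_{N<t\le N+D}x_tx_t^T.$$

Let $P$ project onto the range of $F_-$. Both $F_-$ and $P$ are independent of $T$.

Condition on $T$, $\Delta_0$, the scheme's randomness and all sketches. The rule choosing $x_t$ contributes no factor involving $(\beta_1,\theta)$ to the likelihood, so the posterior is Gaussian. The posterior covariance $\Sigma\preceq\tau^2I$ of $O^T\theta$ satisfies

$$z^T\Sigma^{-1}z=\min_u\left\{\frac{\|u\|_2^2+\|z\|_2^2}{\tau^2}+u^TF_-u+(u+Oz)^TF_+(u+Oz)\right\}.$$

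Write $z=z_1+z_2$ and choose $u=-Oz_1-P^\perp Oz_2$. With $F_1=O^TF_-O$ and $F_2=O^TPF_+PO$, this gives

$$z^T\Sigma^{-1}z\le\sum_{i=1}^2z_i^T(F_i+4\tau^{-2}I)z_i.$$

Minimizing over the splitting and inverting yields

$$\Sigma\succeq(F_1+4\tau^{-2}I)^{-1}+(F_2+4\tau^{-2}I)^{-1}.\tag{16}$$

Define

$$R_1=\frac{pk}N,\qquad R_2=\frac{pk^2}{mD},\qquad X_i=\frac{R_i}{k^3}\big(\operatorname{tr}F_i^{1/2}\big)^2.$$

We claim that $\mathbb EX_i\le1$. For $i=1$, use $(\operatorname{tr}F_1^{1/2})^2\le k\operatorname{tr}F_1$ and $\mathbb E\operatorname{tr}F_1\le Nk/p$. For $i=2$, the quantity $\operatorname{tr}F_2^{1/2}$ is the nuclear norm of $F_+^{1/2}PO$. However $F_+$ was chosen,

$$(\operatorname{tr}F_2^{1/2})^2\le D\|PO\|_F^2,\qquad\mathbb E\|PO\|_F^2\le mk/p,$$

which proves the claim.

Convexity gives $\operatorname{tr}(F_i+4\tau^{-2}I)^{-1}\ge k(k^{-1}\operatorname{tr}F_i^{1/2}+2/\tau)^{-2}$. For the choice $k\tau^2=4(R_1+R_2)/\varepsilon^2$, (16) therefore implies

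$$\operatorname{tr}\Sigma\ge\frac{R_1}{(\sqrt{X_1}+\varepsilon)^2}+\frac{R_2}{(\sqrt{X_2}+\varepsilon)^2}.\tag{17}$$

For a non-adaptive scheme, take $P=I$ instead. Now $F_+$ is also independent of $T$, so $F_2$ can be treated like $F_1$. This gives (17) with $R_2=pk/D$.

Conditionally on the data, let $Z\sim\mathcal N(0,\Sigma)$. By Anderson's inequality, the error of any estimator is stochastically at least $\|Z\|_2$.

*Step 2: part (a).* Let $V$ be a uniformly random $d\times r$ orthonormal matrix. Take $\Delta_0=0$ and $T=\{AV^T:A\in\mathbb R^{d\times r}\}$. Then $k=rd\ge h/2$, $\mathbb EP_T=(k/p)I$, and $R_1+R_2\ge R/4$.

Use (17) with $\varepsilon=1$, so that $k\tau^2\ge R$. With probability at least $0.9$, both $X_i$ are at most $20$, and then $\operatorname{tr}\Sigma\ge k\tau^2/120$. By (6) and Markov's inequality, with probability at least $0.7$,

$$\|\hat\Delta-\Delta\|_F^2\ge ck\tau^2\quad\text{and}\quad ck\tau^2\le\|\Delta\|_F^2\le Ck\tau^2.\tag{18}$$

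For small $c_0$, this contradicts the hypothesis unless $\delta^2\ge cR$.

If $\min\{m,D\}<h/4$, then $F_1$ or $F_2$ has rank less than $k/2$. In that case (16) gives $\operatorname{tr}\Sigma\ge k\tau^2/8$ for every $\tau$. So (18) holds with $\tau$ arbitrarily large, again a contradiction.

*Step 3: part (b).* Let $U,V$ be independent uniformly random $d\times r$ orthonormal matrices. Take $\Delta_0=\lambda UV^T$ and the tangent space $T=\{A_1V^T+UA_2^T\}$. Its dimension is $k=h$, and

$$\mathbb EP_T=\big(1-(1-r/d)^2\big)I=(h/p)I.$$

By (17) and Jensen's inequality, $\mathbb E\|Z\|_2^2\ge(1-2\varepsilon)R$. Also $\mathbb E\|Z\|_2^4\le3(h\tau^2)^2=48R^2/\varepsilon^4$. Cauchy–Schwarz then gives, for every $\lambda$,

$$\mathbb P\big(\|Z\|_2^2>(1-3\varepsilon)R\big)\ge\varepsilon^6/48.$$

It remains to restore the rank constraint. Write $\theta=A_1V^T+UA_2^T$ with $V^TA_2=0$, and use the change

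$$\Delta=\lambda^{-1}(\lambda U+A_1)(\lambda V+A_2)^T=\Delta_0+\theta+\lambda^{-1}A_1A_2^T.$$

It has rank at most $r$, and its Frobenius distance from $\Delta_0+\theta$ is at most $\|\theta\|_F^2/\lambda$. Given the parameters, the Kullback–Leibler divergence between the two laws of the data is at most $D\|\theta\|_F^4/(2\lambda^2)$.

Let $\lambda\to\infty$ with $\tau$ fixed. By Pinsker's inequality, the total variation distance between the joint laws tends to zero. Moreover $s_r(\Delta)\to\infty$ in probability. For large $\lambda$, with probability at least $\varepsilon^6/49$ under the prior, we thus have both $s_r(\Delta)\ge\lambda_0$ and squared error at least $(1-4\varepsilon)R$. Some realization of $(\beta_1,\Delta)$ satisfies (b). ∎

To read off the window length, put $\mathsf{snr}=\delta^2/(\sigma^2p)$. For $m$ in the range (7), Theorems 1 and 2 show that changes of size at least $\delta$ can be estimated to relative error $c_0$ if and only if, up to constants,

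$$N\gtrsim\frac h{\mathsf{snr}},\qquad D\gtrsim h+\frac{h^2}{m\cdot\mathsf{snr}}.\tag{19}$$

### C. The Sharp Constant

The constant in Theorem 2(b) is attained by adding one refinement step.

**Theorem 3 (Single change-point).** *Consider a sequence of problems satisfying (7), with $m/h\to\infty$ and $D/h\to\infty$. Suppose there is one change, at an unknown time, and that $r\,s_r(\Delta)^2/R\to\infty$. For each fixed $\varepsilon>0$, there is a scheme of sketching complexity $m$ that, with probability tending to one, reports within $D$ steps of the change an estimate satisfying*

$$\|\hat\Delta-\Delta\|_F^2\le(1+\varepsilon)R.$$

*Proof.* The assumptions force $d\to\infty$. Fix a small $\alpha>0$. Give a fraction $\alpha$ of each of $m,N,D$, rounded down, to the procedure of Theorem 1. Let $m_1,N_1,D_1$ be the fractions $1-\alpha$, also rounded down.

Draw an independent uniformly random $p\times m_1$ orthonormal matrix $X$. Since $N_1\ge m_1$, there are unit vectors $f_1,\dots,f_{N_1}\in\mathbb R^{m_1}$ with $\sum_tf_tf_t^T=(N_1/m_1)I$ [7]. Use the sketching vectors $Xf_t$ in the first $N_1$ steps. Least squares then estimates $X^T\beta_1$ with i.i.d. Gaussian errors of variance $\sigma^2m_1/(2N_1)$.

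With probability tending to one, Theorem 1 supplies, within $\alpha D$ steps after the change, an estimate $\tilde\Delta$ of rank at most $r$ with $\|\tilde\Delta-\Delta\|^2=O(R/r)$. Let $\Pi_1,\Pi_2$ be rank-$r$ projectors whose ranges contain its column and row spaces. Let $O$ be a $p\times h$ orthonormal basis of $\{A:\Pi_1^\perp A\Pi_2^\perp=0\}$. The component of $\Delta$ orthogonal to this space is

$$E=\Pi_1^\perp\Delta\Pi_2^\perp=\Pi_1^\perp(\Delta-\tilde\Delta)\,\Delta^\dagger\,(\Delta-\tilde\Delta)\Pi_2^\perp.$$

Hence $\|E\|_F^2\le r\|\tilde\Delta-\Delta\|^4/s_r(\Delta)^2=o(R)$.

Let $Q$ be an $m_1\times h$ orthonormal basis of the range of $X^TO$. Sketch with each column of $XQ$ exactly $\lfloor D_1/h\rfloor$ times, average, and subtract $Q^T$ times the estimate of $X^T\beta_1$. This gives $z=Q^TX^T\Delta+\xi$, where $\xi$ has $h$ i.i.d. Gaussian entries of variance

$$\frac{\sigma^2}2\left(\frac{m_1}{N_1}+\frac1{\lfloor D_1/h\rfloor}\right).$$

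Report $\hat\Delta=O(X^TO)^\dagger Qz$. Its error is

$$\hat\Delta-\Delta=-E+O(X^TO)^\dagger(X^TE+Q\xi).$$

The matrix $X$ is independent of $O$ and $E$. By (4), $\sqrt{p/m_1}\,X^T$ has distortion $o(1)$ on their span, with probability tending to one. Therefore

$$\|\hat\Delta-\Delta\|_F\le(2+o(1))\|E\|_F+(1+o(1))\sqrt{p/m_1}\,\|\xi\|_2.$$

Since $h\to\infty$, $\|\xi\|_2^2$ concentrates about its mean. The squared error is thus at most $(1+o(1))R(m_1,N_1,D_1)\le(1+o(1))R/(1-\alpha)^2$. Choose $\alpha$ small enough. ∎

Theorems 2(b) and 3 give an exact exchange rate. In this regime, one adaptive sketch after the change is worth $m/h$ sketches before it.

### D. Comparisons to Related Work

The closest work is [1], which has $m=N=D$. Its condition on $m$ is written with $\mathrm{SNR}=\delta^2/\sigma^2$, a scaling that corresponds to sketching vectors with unit-variance entries. For the $\mathcal N(0,I/p)$ vectors specified there, it should be read with $\mathsf{snr}=\mathrm{SNR}/p$, and for low-rank changes it becomes $m\gtrsim h/\mathsf{snr}$. Theorem 2 shows that no non-adaptive scheme improves the order of this window, while Theorem 1 improves it by up to a factor of order $m/h$.

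Cao et al. [8] study sequential detection from non-adaptive sketches with a known pre-change mean. Gao and Wang [9] allow a dense background and a sparse change, under a Gaussian design with more than $p$ observations. The non-adaptive minimax rate for one low-rank matrix is due to Candès and Plan [10].

For sparse vectors, adaptivity improves the worst-case error by at most a logarithmic factor [11], and such a gain is attained for support recovery in [12]. Davenport et al. [13] study adaptive selection from a prescribed ensemble. Their lower bound uses a diffuse Gaussian prior on a known support. We use the same device, together with a prior on the background and a random tangent space.

For a single low-rank matrix, Kacham and Woodruff [14] bound the number of rounds of adaptive sensing. They also use the equivalence between noisy orthonormal queries and exact queries to a perturbed matrix. The analysis of subspace iteration in Lemma 1 follows [15], [16]; see [17] for a noisy version. The estimation step is the two-sided sketch reconstruction of [18], [19]. Carrying the residual of a low-rank update forward resembles error feedback in gradient compression [20]. To our knowledge, the trade-off (2), its sharp constant, and its validity under repeated changes are new.

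## IV. Examples

The following examples are computed from the theorems. Let $r=1$, let $n$ be polynomial in $d$, and let $\mathsf{snr}=d^{-\gamma}$ for a fixed $0<\gamma<1$. Every scheme needs a history of order at least $d^{1+\gamma}$. The table lists the orders of the other two resources.

| Scheme | Sketching complexity $m$ | Window $D$ |
|---|---|---|
| Cyclic [1] | at least $d^{1+\gamma}$ | at least $d^{1+\gamma}$ |
| Any non-adaptive | any | at least $d^{1+\gamma}$ |
| Proposed, balanced | $d^{1+\gamma/2}$ | $d^{1+\gamma/2}$ |
| Proposed, fastest | $d^{1+\gamma}$ | $d$ |

The last two rows are optimal for their values of $m$, by (19). In the last row, the procedure estimates on the order of $d^\gamma$ separate changes during one cycle of the scheme in [1].

As a second example, take $N=mD/h$ in the setting of Theorem 3. The two terms of $R$ are then equal, and the optimal squared error is asymptotically a fraction $2/(1+m/h)$ of the non-adaptive lower bound.

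## V. Conclusions

For low-rank changes against an arbitrary background, and within the range (7), the optimal estimation error is of the order given by (2). This order is attained even when changes arrive one window apart at unknown times. The constant is exact for a single strong change as $m/h$ and $D/h$ grow. Three cases are not settled here: the uniform rate when $m$ is within a polylogarithmic factor of $p$, the sharp constant when $m/h$ is bounded, and the sharp constant under repeated changes.
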